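# One tie can destroy the von Neumann–Morgenstern stable set in matching markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite one-to-one matching market with strict preferences has exactly one von Neumann–Morgenstern (vNM) stable set, which is the core of a reduced preference profile. We show that existence and uniqueness can fail as soon as one worker is indifferent between two firms, under the usual dominance relation in which every deviator gains strictly.

For every finite digraph, we construct a market with a single such tie whose vNM stable sets correspond bijectively to the kernels of the digraph. The market has a one-element core and preference lists of length at most three. This length is best possible.

Deciding whether a vNM stable set exists is $\mathsf{NP}$-complete with one tie of length two, and $\Sigma_2^p$-complete with arbitrarily many ties. Without ties, deciding whether the stable set uses a given pair is $\mathsf P$-complete. Hence the reduced profile cannot be computed in logarithmic space unless the comparator circuit class $\mathsf{CC}$ equals $\mathsf P$.

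## 1 Introduction

This paper asks how far the theory of vNM stable sets in one-to-one matching markets can be extended. A set of matchings is vNM stable if none of its members dominates another and every other matching is dominated by a member. In a finite market with strict preferences, there is exactly one such set, and it is the core of a reduced profile (Wako, 2010). Lucero Quevedo, Manasero, Neme and Oviedo (2026) propose an explicit construction of that profile. It rests on a generalized Decomposition Lemma, the Irving–Leather reduction, and the efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten (2010).

Two improvements suggest themselves. The first is to allow indifferences, which are common in school priorities and which never make the core empty. The second is to replace the iterative EADA stage by a computationally simpler reduction. We show that the first is impossible, and we prove a complexity lower bound for the second.

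Our main result (Theorem 1) is that one tie suffices to reproduce the stable sets of an arbitrary finite dominance relation. A market in which one worker is indifferent between two firms, and every other comparison is strict, can therefore have no vNM stable set, any prescribed finite number of them, or exponentially many. The core gives no warning of this. In our markets it is a single matching, however the tie is broken, and no agent has more than three acceptable partners. With at most two acceptable partners per agent, the core is always the unique vNM stable set.

We also determine the computational cost of ties (Theorems 2 and 3).

| Preferences | Number of vNM stable sets | Complexity |
|---|---|---|
| Strict | one (Wako, 2010) | use of a given pair is $\mathsf P$-complete |
| One tie of length two | any finite number | existence is $\mathsf{NP}$-complete |
| Arbitrary ties | any finite number | existence is $\Sigma_2^p$-complete |

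Membership in $\mathsf{NP}$ needs an argument, since external stability is a condition on exponentially many matchings. We use the Decomposition Lemma to verify it in polynomial time per tie-breaking.

### Related literature

Lucas (1968) showed that cooperative games may lack stable sets. For marriage markets with strict preferences, Ehlers (2007) described the structure of stable sets, and Wako (2010) proved existence, uniqueness and polynomial-time computability. Ehlers and Morrill (2020) developed legal sets for school choice, and Faenza and Zhang (2022) computed them in linear time. With unit capacities, legal sets are vNM stable sets. Reading firms as students and workers as schools, Theorem 1 shows that one tie in one priority order can leave no legal set, when justified envy requires strictly higher priority.

The closest negative results concern other models. Faenza, Stein and Wan (2023) prove non-existence and $\mathsf{coNP}$-hardness for roommate markets. Karmokar and Mishra (2026) give a non-existence example for job matching with transfers. Kuvalekar (2023) gives one for marriage markets with incomplete preferences, using a different dominance relation: it is restricted to the weak core, and deviators need not all gain. To our knowledge, non-existence under the classical relation in a marriage market with ties is new. Ties are known to make questions about the core hard (Manlove et al., 2002), but our markets have a trivial core.

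Finding the firm-optimal core matching under strict preferences is complete for the class $\mathsf{CC}$, which is believed to be smaller than $\mathsf P$ (Mayr and Subramanian, 1992; Cook, Filmus and Lê, 2014). Under that belief, Theorem 3 separates the vNM stable set from the core. Our constructions use digraphs of improvement cycles, in the spirit of Erdil and Ergin (2008). Our verification procedure adapts the rotate-remove algorithms of Wako and of Faenza and Zhang. From Lucero Quevedo et al., the proofs use only the Decomposition Lemma.

Section 2 sets out the model and two small examples. Section 3 proves the main theorem, and Section 4 the complexity results. Section 5 concludes. Appendix A contains the deferred proofs, and Appendix B the verification procedure.

## 2 Model and preliminaries

There are finite disjoint sets $F$ of **firms** and $W$ of **workers**. Each agent $a$ has a complete and transitive preference $R_a$ over the agents on the other side and $\emptyset$, with strict part $P_a$. No agent is indifferent between a partner and $\emptyset$. We denote the market by $P$, and its set of mutually acceptable pairs by $\mathcal A$.

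A **tie** is an indifference class of two or more acceptable partners, and its **length** is its cardinality. A **tie-breaking** is a strict profile obtained by ordering every tie. Preference lists show acceptable partners from best to worst, with ties in brackets.

Throughout, a **matching** is individually rational, so it is a set of disjoint pairs from $\mathcal A$. A pair $(f,w)$ **blocks** $\mu$ if $wP_f\mu(f)$ and $fP_w\mu(w)$. A matching $\mu$ **dominates** $\nu$ if some nonempty coalition $S$ with $\mu(S)=S$ has $\mu(a)P_a\nu(a)$ for all $a\in S$. Equivalently, $\mu$ contains a pair that blocks $\nu$. The **core** $C(P)$ is the set of undominated matchings. It contains the core of each tie-breaking, and so is nonempty (Gale and Shapley, 1962).

**Definition 1.** A set $V$ of matchings is a **vNM stable set** if it consists exactly of the matchings that no member of $V$ dominates.

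For $K\subseteq\mathcal A$, let $P^K$ be the **subprofile** that retains only the pairs in $K$. Define
$$U(K)=\{\mu:\text{no pair in }K\text{ blocks }\mu\},\qquad T(K)=\bigcup_{\mu\in U(K)}\mu .$$
The following reformulation is standard under strict preferences (see Faenza, Stein and Wan, 2023).

**Lemma 1.** *The map $K\mapsto U(K)$ is a bijection from the fixed points of $T$ onto the vNM stable sets. If $T(K)=K$, then $U(K)=C(P^K)$.*

*Proof.* See Appendix A. □

Thus, even with ties, every stable set is the core of a subprofile. The question is whether a suitable subprofile exists and how hard it is to find.

Let $F(\mu,\nu)$ and $W(\mu,\nu)$ be the sets of firms and workers who strictly prefer $\mu$ to $\nu$. The next result is Lemma 1 of Lucero Quevedo et al. (2026); compare Lemma 1 of Faenza, Stein and Wan (2023).

**Lemma 2 (Decomposition Lemma).** *If preferences are strict and neither of $\mu,\nu$ dominates the other, then both matchings map $F(\mu,\nu)$ bijectively onto $W(\nu,\mu)$.*

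*Proof.* See Appendix A. □

We also use the following published facts about strict preferences. The vNM stable set exists and is unique, and its pairs can be computed in polynomial time (Wako, 2010; Faenza and Zhang, 2022). It has a firm-optimal element, which is the outcome of firm-proposing EADA with full consent (Ehlers and Morrill, 2020).

Seven agents are enough to show that indifference matters.

**Example 1.** Let $F=\{g,f_1,f_2,f_3\}$ and $W=\{w_1,w_2,w_3\}$. With indices modulo 3, the preferences are
$$g:[w_1,w_2,w_3],\qquad f_i: w_{i+1},w_{i+2},w_i,\qquad w_i: g,f_i,f_{i+2},f_{i+1}.$$
Consider the six matchings
$$\nu_i=\begin{pmatrix}g&f_{i+1}&f_{i+2}\\ w_i&w_{i+1}&w_{i+2}\end{pmatrix},\qquad \sigma_i=\begin{pmatrix}g&f_{i+1}&f_{i+2}\\ w_i&w_{i+2}&w_{i+1}\end{pmatrix}.$$
Each $\nu_i$ is undominated, so it belongs to any stable set $V$.

Let $\mu$ be dominated by no $\nu_i$. Then $g$ is matched, say to $w_i$. Let $j,k$ be the other two indices. If $\mu(f_j)\ne w_j$, then $(f_j,w_j)$ blocks $\mu$ unless $\mu(f_j)=w_k$. The same reasoning then forces $\mu(f_k)=w_j$. Hence $V$ is contained in the six matchings above.

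The only pair that blocks $\sigma_i$ is $(f_i,w_{i+1})$, and among the six matchings only $\sigma_{i-1}$ contains it. So $\sigma_i\in V$ if and only if $\sigma_{i-1}\notin V$. This cannot hold for all three indices, and there is no vNM stable set.

Finiteness is needed as well. The next example is the only infinite market we consider.

**Example 2.** For $n\geq1$, take firms $f_n,g_n$ and a worker $w_n$, with the strict preferences
$$f_n:w_{n+1},w_n,\qquad g_n:w_n,\qquad w_n:f_n,g_n,f_{n-1},$$
where $f_0$ is omitted. The matching $\mu_0=\{(f_n,w_n):n\ge1\}$ is undominated, so it belongs to any stable set $V$.

Let $\mu\neq\mu_0$ not be dominated by $\mu_0$, and let $k$ be the least index with $\mu(f_k)\neq w_k$. By induction, $\mu(f_n)=w_{n+1}$ for all $n\ge k$. Worker $w_k$ is either unmatched or matched to $g_k$. Call the latter matching $\mu_k$.

The pairs that block $\mu_k$ are the pairs $(g_m,w_m)$ with $m>k$. Among the matchings not dominated by $\mu_0$, only $\mu_m$ contains $(g_m,w_m)$. Thus, for $k\geq 1$, we have $\mu_k\in V$ if and only if $\mu_m\notin V$ for all $m>k$. This is the paradox of Yablo (1993). If $\mu_k\in V$, then $\mu_{k+1}$ is both outside and inside $V$. If no $\mu_k$ is in $V$, then $\mu_1$ is. So there is no vNM stable set.

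Our main results hold within the following narrow class.

**Definition 2.** A market is **elementary** if firms have strict preferences, every tie has length two, every agent has at most three acceptable partners, and the core is a single matching.

## 3 Constructing markets with prescribed stable sets

We represent each alternative of a dominance relation by a cycle along which firms exchange workers. One cycle excludes another by having priority at a shared worker. The difficulty is that intersecting cycles create further, unintended cycles. We use a tie to suppress all of them.

### 3.1 Exchange networks and their markets

An **exchange network** $H$ is a finite digraph without loops or parallel arcs, in which each node ranks its outgoing arcs strictly and its incoming arcs weakly. Cycles are simple and directed, may have length two, and are identified with their arc sets. A **packing** is a possibly empty union of node-disjoint cycles.

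The market $P(H)$ has a firm $f_x$ and a worker $w_x$ for each node $x$.

- Firm $f_x$ lists the workers $w_y$ in the order of the arcs $(x,y)$, and then $w_x$.
- Worker $w_y$ lists $f_y$, and then the firms $f_x$ in the order of the arcs $(x,y)$.

We identify the arc $(x,y)$ with the pair $(f_x,w_y)$. For a packing $M$, the matching $\mu_M$ consists of $M$ and of the pairs $(f_x,w_x)$ for nodes $x$ not on $M$. We write $\mu_0$ for the matching of the empty packing.

**Lemma 3.** *In $P(H)$, the matching $\mu_0$ is undominated, and the matchings it does not dominate are exactly the $\mu_M$. An arc $e=(x,y)$ blocks $\mu_M$ if and only if $M$ enters $y$ by an arc ranked strictly below $e$ and does not leave $x$ by an arc ranked above $e$.*

*Proof.* See Appendix A. □

### 3.2 Switches

Call a node **plain** if it has exactly one incoming and one outgoing arc.

**Definition 3.** A **switching network** on $k\geq0$ Boolean variables is an exchange network with strict rankings such that:

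1. all in-degrees and out-degrees are at most two;
2. every arc entering a node of in-degree two comes from a plain node;
3. some plain nodes, called **switches**, are labelled by literals of the variables.

A cycle is **consistent** if no two of its switches carry opposite literals. A set $L$ of arcs **cuts** an arc $e$ if $L$ contains an arc that has the same head as $e$ and is ranked above $e$ there. We call $L$ a **solution** if it equals the union of all consistent cycles that have no arc cut by $L$.

The next result shows that a market can enforce consistency with one tie per variable, however many switches there are. The tie keeps two control cycles in every stable set, although no matching can contain both.

**Proposition 1.** *From a switching network $H$ on $k$ variables, one can construct in polynomial time an elementary market of linear size with exactly $k$ ties. Its acceptable pairs include the arcs of $H$ and a further set $K_0$, and the fixed points of $T$ are exactly the sets $K_0\cup L$ with $L$ a solution of $H$. If $k=0$, then $K_0=\mu_0$ and the construction uses logarithmic space.*

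*Proof.* See Appendix A. □

### 3.3 The network induced by a digraph

Let $D$ be a nonempty finite digraph, possibly with loops and parallel arcs. A **kernel** is a set $S$ of vertices such that $v\in S$ if and only if no arc leads from $S$ to $v$. The kernels are the vNM stable sets of $D$, viewed as a dominance relation.

Form $D^+$ by replacing each arc $a=(u,v)$ with a path $u\to a'\to a''\to v$. We call the vertices of $D$ **original** and the others **auxiliary**. The kernel conditions at $a'$ and $a''$ say that
$$a'\in S\iff u\notin S,\qquad a''\in S\iff u\in S.\tag{1}$$
Hence restriction to the original vertices is a bijection from the kernels of $D^+$ onto those of $D$.

The network $N(D)$ has a node $j_b$, called a **junction**, for each arc $b$ of $D^+$. For each vertex $v$ of $D^+$, it has a cycle $O_v$ through the junctions of the arcs incident to $v$, in any order. Each junction on $O_v$ is followed by a new **private** node. If $v$ is isolated, $O_v$ consists of two private nodes.

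The junction $j_{(u,v)}$ lies on $O_u$ and $O_v$. It ranks the incoming arc of $O_u$ above that of $O_v$, and ranks its outgoing arcs arbitrarily. Thus $N(D)$ is a switching network on no variables.

For a set $S$ of vertices of $D^+$, let $L_S=\bigcup_{v\in S}O_v$. By construction,
$$L_S\text{ cuts an arc of }O_v\iff\text{some arc of }D^+\text{ leads from }S\text{ to }v.\tag{2}$$

Finally, let $N^z(D)$ be $N(D)$ with every private node made a switch. The switches on $O_v$ are labelled $z$ if $v$ is original and $\bar z$ if $v$ is auxiliary.

### 3.4 The stable sets of markets with one tie

**Theorem 1.** *From any nonempty finite digraph $D$, one can construct in polynomial time an elementary market with exactly one tie whose vNM stable sets are in bijection with the kernels of $D$. The number of agents is linear in the number of vertices and arcs of $D$.*

*Proof.* We first show that the consistent cycles of $N^z(D)$ are exactly the cycles $O_v$. Each $O_v$ is consistent. Conversely, every arc is incident to a switch. A consistent cycle therefore uses only cycles of original vertices, or only cycles of auxiliary vertices.

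The cycles of original vertices are pairwise node-disjoint, since no two original vertices are adjacent in $D^+$. The cycles of auxiliary vertices form mutually disjoint pairs $O_{a'},O_{a''}$, and the two cycles of a pair share exactly one node. In either case, a simple cycle must coincide with some $O_v$.

Every solution is therefore of the form $L_S$. The cycles $O_v$ are arc-disjoint, so (2) shows that $L_S$ is a solution if and only if $S$ is a kernel of $D^+$. Proposition 1 with $k=1$ and Lemma 1 complete the proof. □

**Corollary 1.** *For every integer $m\ge0$, some elementary market with one tie has exactly $m$ vNM stable sets. There are also such markets with $n$ agents and $2^{\Omega(n)}$ stable sets.*

*Proof.* A single loop has no kernel. The complete loopless digraph on $m\geq1$ vertices has $m$ kernels. A disjoint union of $m$ two-cycles has $2^m$. □

**Remark 1.** These markets can be given complete lists by appending the missing partners, in any strict order, to the end of each list. The proof of Lemma 3 is unchanged, so no appended pair belongs to a fixed point of $T$. The core and the stable sets remain the same.

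Theorem 1 fails without the tie, by Wako's theorem. It also fails for shorter lists.

**Proposition 2.** *If every agent has at most two acceptable partners, with any ties, then the core is the unique vNM stable set.*

*Proof.* See Appendix A. □

## 4 The cost of finding the reduced profile

By Lemma 1, a proposed stable set can be described by its set $K$ of pairs. We first bound the cost of checking such a proposal.

**Proposition 3.** *Given a market with $n$ agents and $\tau$ tie-breakings, and a set $K\subseteq\mathcal A$, one can decide whether $T(K)=K$ in time $\tau\, n^{O(1)}$.*

*Proof.* See Appendix B. □

The next lemma strengthens the construction of Section 3 by using several variables.

**Lemma 4.** *Let $\varphi(x,y)$ be a CNF formula with at least one clause and no empty clause, where $y$ consists of $m$ variables. One can construct in polynomial time a switching network on $m+1$ variables with the following property. Each assignment $\xi$ to $x$ determines, in polynomial time, an arc set $L_\xi$, and the solutions are exactly the $L_\xi$ for which $\varphi(\xi,\cdot)$ is unsatisfiable.*

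*Proof.* See Appendix A. □

**Theorem 2.**

1. *For markets with one tie, of length two, deciding whether a vNM stable set exists is $\mathsf{NP}$-complete.*
2. *For markets with arbitrary ties, this problem is $\Sigma_2^p$-complete.*
3. *For markets with $k$ ties, all of length two, whether $T(K)=K$ can be decided in time $2^kn^{O(1)}$. Under the Strong Exponential Time Hypothesis, it cannot be decided in time $(2-\varepsilon)^kn^{O(1)}$ for any $\varepsilon>0$.*

*All three lower bounds hold for elementary markets.*

*Proof.* (1) Membership follows from Lemma 1 and Proposition 3 with $\tau=2$. Deciding whether a digraph has a kernel is $\mathsf{NP}$-complete (Chvátal, 1973), so Theorem 1 gives hardness.

(2) For membership, guess $K$ and, for each pair in $K$, a matching in $U(K)$ containing it. Then check universally that every matching is contained in $K$ or blocked by a pair in $K$. Deciding whether some $\xi$ makes a CNF formula $\varphi(\xi,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976). Hardness follows from Lemma 4 and Proposition 1.

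(3) The upper bound is Proposition 3. For the lower bound, apply Lemma 4 and Proposition 1 to a formula with no $x$-variables. This gives a market with $m+1$ ties and a set $K$ that is a fixed point if and only if $\varphi$ is unsatisfiable. The hypothesis (Impagliazzo and Paturi, 2001) rules out deciding this in time $(2-\varepsilon)^m|\varphi|^{O(1)}$. □

We now return to strict preferences. When $D$ is acyclic, the unintended cycles are eliminated without any switch.

**Lemma 5.** *Let $D$ be acyclic, and let $S$ be the unique kernel of $D^+$. The cycles of $N(D)$ with no arc cut by $L_S$ are exactly the $O_v$ with $v\in S$.*

*Proof.* See Appendix A. □

**Theorem 3.** *For markets with strict preferences, both of the following problems are $\mathsf P$-complete under logarithmic-space reductions, even for elementary markets:*

1. *deciding whether a given pair belongs to some matching in the vNM stable set;*
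2. *deciding whether it belongs to the outcome of firm-proposing EADA with full consent.*

*Proof.* Both problems are in $\mathsf P$ by the facts recalled in Section 2.

Evaluating a circuit of NOR gates is $\mathsf P$-complete (Greenlaw, Hoover and Ruzzo, 1995). View such a circuit as an acyclic digraph $D$. A true input is a source, and a false input receives an arc from a new source. A gate is then true if and only if it lies in the kernel.

Apply Proposition 1 to $N(D)$, with $k=0$. The whole construction uses logarithmic space. By Lemma 5, $L_S$ is a solution, so $\mu_0\cup L_S$ is the set of pairs of the unique stable set $V$.

No two vertices of $S$ are adjacent, so $L_S$ is a packing. Its arcs have distinct heads, and Lemma 3 gives
$$V=\{\mu_M: M\subseteq L_S\text{ is a packing}\}.$$
The firm-optimal element of $V$, which is the EADA outcome, is $\mu_{L_S}$. For an arc on the cycle of the output gate, both questions therefore have a positive answer exactly when the output is true. □

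**Corollary 2.** *Unless $\mathsf{CC}=\mathsf P$, no logarithmic-space algorithm maps every strict profile to a subprofile whose core is its vNM stable set.*

*Proof.* Apply such an algorithm to the markets of Theorem 3. The firm-optimal core matching of the subprofile is $\mu_{L_S}$. It matches every agent, so completing all lists at the bottom does not change the run of firm-proposing deferred acceptance. Deciding whether a pair lies in the outcome of that run is in $\mathsf{CC}$, a subclass of $\mathsf P$ closed under logarithmic-space reductions (Cook, Filmus and Lê, 2014). Hence $\mathsf P\subseteq\mathsf{CC}$. □

**Remark 2.** Lemma 5 also answers a question of Zheng and Garg (2019): computing the strict core of a housing market with strict preferences is $\mathsf P$-complete. Let each node of $N(D)$ own a house and rank the houses of its in-neighbours in the order of its incoming arcs, followed by its own. Let $y$ receive the house of $x$ when $(x,y)\in L_S$, and let all other nodes keep their houses. A weakly blocking trading cycle has no cut arc, so it lies in $L_S$ and benefits nobody. The allocation is thus the unique strict core allocation, computed by top trading cycles (Roth and Postlewaite, 1977).

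## 5 Concluding Remarks

The representation of the vNM stable set as the core of a reduced profile combines two claims. That every stable set has this form remains true with ties. That there is exactly one stable set requires both strictness and finiteness. One tie already allows the stable sets of any finite dominance relation to appear, even when the core is a single matching.

We have kept the dominance relation in which all deviators gain strictly. Our results do not cover weak dominance, where indifferent agents may join a deviation. We also leave open which weak priority structures guarantee a stable set for every strict profile on the other side of the market.

## Appendix A: Proofs

**Proof of Lemma 1.** By definition, $V$ is stable if and only if $V=U(K)$, where $K$ is the union of the matchings in $V$. In that case $T(K)=K$. Conversely, if $T(K)=K$, the union of $U(K)$ is $K$. So $U(K)$ is stable and determines $K$. Its matchings all lie in $K$, which gives $U(K)=C(P^K)$. □

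**Proof of Lemma 2.** A firm in $F(\mu,\nu)$ is matched under $\mu$. Its partner prefers $\nu$, since otherwise $\mu$ would dominate $\nu$. So $\mu$ injects $F(\mu,\nu)$ into $W(\nu,\mu)$. Likewise, $\nu$ injects $W(\nu,\mu)$ into $F(\mu,\nu)$. The sets are finite, so both maps are bijections. □

**Proof of Lemma 3.** Every worker has her first choice under $\mu_0$, so $\mu_0$ is undominated. Every firm weakly prefers $\mu_M$ to $\mu_0$, so $\mu_0$ does not dominate $\mu_M$.

Suppose $\mu_0$ does not dominate $\mu$, and let $X=\{x:\mu(f_x)\ne w_x\}$. For $x\in X$, worker $w_x$ strictly prefers $f_x$ to $\mu(w_x)$. Hence $f_x$ prefers $\mu(f_x)$ to $w_x$. Thus $\mu(f_x)=w_y$ for an arc $(x,y)$, and $y\in X$. The map $x\mapsto y$ is injective, so it permutes $X$, and its arcs form a packing $M$ with $\mu=\mu_M$.

Finally, $w_y$ strictly prefers $f_x$ to $\mu_M(w_y)$ exactly when $M$ enters $y$ by an arc strictly below $e$. In that case $e\notin M$, and $f_x$ prefers $w_y$ to its partner unless $M$ leaves $x$ by an arc above $e$. □

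**Proof of Proposition 1.** Call the arcs of $H$ **old**. We modify $H$ in three stages.

*Guards.* Split each switch $s$ into nodes $s^+$ and $s^-$. Its old outgoing arc now leaves $s^+$, and its old incoming arc enters $s^-$. Add the **guard** $(s^+,s^-)$. At $s^+$, rank the guard below the old arc. At $s^-$, rank it above the old arc.

*Control cycles.* For each variable $z$, add nodes $r_z,t_z$ and the arc $(t_z,r_z)$. For each literal $\ell\in\{z,\bar z\}$, with switches $s_1,\dots,s_m$ (possibly none), add a node $c_\ell$ and complete the path
$$r_z\to c_\ell\to s_1^+\to s_1^-\to\cdots\to s_m^+\to s_m^-\to t_z .$$
This path and $(t_z,r_z)$ form the **control cycle** $Z_\ell$. The two arcs entering $t_z$ are tied. The two arcs leaving $r_z$ are ranked in any strict order. Let $Z$ be the union of the control cycles. They are the only cycles within $Z$, and two of them share a node exactly when their literals are opposite.

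*Idle arcs.* For each node $y$ that now has in-degree one, add a new node whose only incident arc is an **idle** arc into $y$, ranked first at $y$. Idle arcs lie on no cycle.

Let $H'$ be the resulting network. We take the market $P(H')$ and set $K_0=\mu_0\cup Z$. The claims on size, list lengths, ties and computational resources are immediate.

**The core is $\{\mu_0\}$.** Before idle arcs are added, every cycle has a node of in-degree one. Indeed, a cycle through some $s^-$ or $t_z$ continues along $Z$ to such a node. Every other node of in-degree two is entered from a node of in-degree one, by Definition 3. By Lemma 3, each $\mu_M$ with $M\neq\emptyset$ is therefore blocked by an idle arc. All other matchings except $\mu_0$ are dominated by $\mu_0$.

**The form of a fixed point.** Let $T(K)=K$. Lemma 3 gives $\mu_0\subseteq K$, so $U(K)$ consists of matchings $\mu_M$. Hence $K$ has no idle arc. Ignoring idle arcs, each $Z_\ell$ enters all its nodes by top-ranked arcs, so no pair in $K$ blocks $\mu_{Z_\ell}$. Thus $K=K_0\cup L$ for a set $L$ of old arcs.

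Now fix any set $L$ of old arcs and put $K=K_0\cup L$. The same observations show that $T(K)$ contains $K_0$ and no idle arc. It remains to prove the following claim.

**Claim.** *An old arc lies in $T(K)$ if and only if it lies on a consistent cycle of $H$ with no arc cut by $L$.*

Suppose $\mu_M\in U(K)$. Let $I$ be the set of switches whose old incoming arc is in $M$, and $J$ the set whose old outgoing arc is in $M$. If $s\in I\setminus J$, the guard of $s$ blocks $\mu_M$. So $I\subseteq J$.

The in-degrees and out-degrees in $M$ have equal sums over the nodes of $Z$. Arcs of $Z$ contribute equally to both sums, while old arcs contribute $|I|$ and $|J|$. Hence $I=J$, and $M\setminus Z$ is a packing of $H$ whose switches are those in $I$.

Add the guards of the switches in $I$ to $M\cap Z$. Each replaces one old arc at $s^+$ and one at $s^-$, so the result is a packing within $Z$. It contains $Z_\ell$ for every label $\ell$ occurring in $I$. Opposite control cycles intersect, so every cycle of $M\setminus Z$ is consistent.

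Suppose an arc $e'\in L$ cuts an old arc of $M$. By Definition 3, the tail of $e'$ is plain in $H$. So $e'$ is the best outgoing arc at its tail in $H'$, and it blocks $\mu_M$. This contradiction proves one direction.

Conversely, let $Q$ be a consistent cycle of $H$ with no cut arc, and let $I$ be its set of switches. Form $M$ from $Q$ and the control cycles of the labels occurring in $I$, removing the guards of the switches in $I$. By consistency, $M$ is a packing of $H'$.

Ignoring idle arcs, $M$ can enter a node by an arc that is not top-ranked in only two ways.

- The node is $s^-$ for some $s\in I$. The higher arc is the guard. It does not block, because $M$ leaves $s^+$ by an arc ranked above it.
- The node is a node of $Q$ other than a switch. The higher arc is old, and it is not in $L$ because $Q$ has no cut arc.

By Lemma 3, $\mu_M\in U(K)$, and so $Q\subseteq T(K)$. □

**Proof of Proposition 2.** Let $\mu\notin C(P)$. Choose a tie-breaking $P'$ that puts each agent's partner under $\mu$ first in its tie. The same pairs block $\mu$ under $P$ and $P'$. Take $\nu\in C(P')\subseteq C(P)$, and suppose that $\nu$ does not dominate $\mu$. Then Lemma 2 applies under $P'$.

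Consider a component $\Gamma$ of the graph of acceptable pairs that contains a pair blocking $\mu$. The two matchings differ on $\Gamma$. By symmetry between the sides, assume that $\Gamma$ meets $X=F(\mu,\nu)\cup W(\nu,\mu)$.

By Lemma 2, each agent in $X$ has two distinct partners in $X$, and these exhaust its list. Hence all agents of $\Gamma$ are in $X$, and all firms of $\Gamma$ have their first choice under $\mu$. This contradicts the choice of $\Gamma$.

So the core dominates every matching outside it, and it is a stable set. Every stable set contains the core and hence contains nothing else. □

**Proof of Lemma 4.** Let $D$ have vertices $q,p,o$ and vertices $x_i,\bar x_i$ for each $x$-variable. Its arcs are:

- $x_i\to\bar x_i$ and $\bar x_i\to x_i$ for each $i$;
- $q\to p$, $p\to o$ and $o\to o$;
- one arc $\bar\ell\to q$ for each occurrence of an $x$-literal $\ell$ in $\varphi$.

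In $N^z(D)$, where $z$ is a new variable, the cycle $O_q$ has one junction for each such occurrence. It has one more junction, $j^*$, for the arc leaving $q$.

Replace $O_q$ by a subnetwork $B$ that leaves $j^*$, crosses one stage per clause, and returns to $j^*$. Each stage splits into one branch per literal of the clause and merges again, using binary splits and merges. The branch of an $x$-literal passes through the junction of that occurrence. The branch of a $y$-literal passes through a switch labelled by that literal. Then subdivide every arc of $B$ by a switch labelled $z$. At junctions, arcs of $B$ take the ranks of the arcs of $O_q$. All other rankings in $B$ are strict and arbitrary. The result is a switching network.

As in Theorem 1, every consistent cycle is either some $O_v$ with $v\neq q$ or lies in $B$. Call the consistent cycles in $B$ **routes**. A route passes through $j^*$ and selects one literal from each clause, with no two opposite $y$-literals. Every such selection gives a route.

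Given $\xi$, let $S_\xi$ consist of $p$, the literals true under $\xi$, and the auxiliary vertices prescribed by (1). Put $L_\xi=\bigcup_{v\in S_\xi}O_v$. The set $S_\xi$ satisfies the kernel condition at every vertex other than $q$. So, for $v\ne q$, the cycle $O_v$ has no arc cut by $L_\xi$ exactly when $v\in S_\xi$.

The set $L_\xi$ has no arc in $B$. The arcs of $B$ that it cuts are those entering the junctions of $x$-literals that are false under $\xi$. Thus $L_\xi$ is a solution if and only if every route selects a false $x$-literal. This says that $\varphi(\xi,\cdot)$ is unsatisfiable.

Finally, let $L$ be any solution. Let $S$ contain each $v\ne q$ with $O_v\subseteq L$, and let it contain $q$ if $L$ contains a route. All routes enter $j^*$ by the same arc, which is in $L$ exactly when $q\in S$. Hence $S$ satisfies the kernel condition at every vertex other than $q$.

It follows that $S$ contains exactly one of $x_i,\bar x_i$ for each $i$, which defines an assignment $\xi$. The loop forces $o\notin S$, so $p\in S$ and $q\notin S$. Therefore $S=S_\xi$ and $L=L_\xi$. □

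**Proof of Lemma 5.** By (2), $O_v$ has no cut arc exactly when $v\in S$. Suppose that a cycle $Q$, different from every $O_v$, has no cut arc. Divide $Q$ into maximal segments, each within a single $O_v$. Every segment joins two distinct junctions.

Among the vertices whose cycles contain a segment, let $u$ come first in a topological order of $D^+$. Take a segment in $O_u$. By the choice of $u$, both of its end junctions belong to arcs leaving $u$. So $u$ has out-degree at least two and is original. The segment starts at $j_{(u,a')}$ for some arc $a$ of $D$.

The cycle $Q$ enters this junction by an arc of $O_{a'}$. That arc is not cut, so $u\notin S$, and $a'\in S$ by (1). The preceding segment lies in $O_{a'}$ and must start at its only other junction, $j_{(a',a'')}$. There $Q$ arrives by an arc of $O_{a''}$. This arc is cut because $a'\in S$, a contradiction. □

## Appendix B: The verification procedure

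This appendix proves Proposition 3. A matching lies in $U(K)$ if and only if it lies in $U(K)$ for some tie-breaking. For the nontrivial direction, break each tie in favour of the agent's partner. Hence $T(K)$ is the union of the corresponding sets over all tie-breakings.

It therefore suffices to solve the following problem in polynomial time for a strict profile and an arbitrary $K$: either report correctly that $T(K)\not\subseteq K$, or compute $T(K)$.

Compute a core matching $\nu_0$. Since $\nu_0\in U(K)$, report failure if $\nu_0\not\subseteq K$. Otherwise maintain a set $G$ with $K\subseteq G\subseteq\mathcal A$, a matching $\nu\subseteq K$, and a set of **settled** firms. Initially $G=\mathcal A$, $\nu=\nu_0$, and no firm is settled.

A firm $f'$ is a **candidate** for $w$ if $(f',w)\in G$ and $wP_{f'}\nu(f')$. If $\nu(f)$ is a worker who has a candidate, let $c(f)$ be her favourite candidate. While some firm is unsettled, perform the first applicable step.

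**Step 1.** If $f$ is unsettled and either $c(f)$ is undefined, or $c(f)$ is settled and $(c(f),\nu(f))\in K$, then settle $f$.

**Step 2.** If $f$ is unsettled, $c(f)$ is settled and $(c(f),\nu(f))\notin K$, then delete this pair from $G$.

**Step 3.** Otherwise $c$ maps the unsettled firms into themselves. Choose a cycle $\Gamma$ of $c$. Form $\nu'$ by reassigning $\nu(f)$ to $c(f)$ for each $f\in\Gamma$. If $\nu'\not\subseteq K$, report failure. Otherwise replace $\nu$ by $\nu'$.

Each step settles a firm, deletes a pair, or improves some firms while harming none. So the number of steps is $O(|F|+|\mathcal A|)$. Call a pair **visited** once it has belonged to $\nu$. We show that the following statements hold throughout, for every $\mu\in U(K)$.

- **(a)** No pair in $G$ blocks $\nu$.
- **(b)** $\mu\subseteq G$.
- **(c)** No settled firm is in $F(\mu,\nu)$.
- **(d)** Every $(f,w)\in\mu$ with $\nu(f)\,R_f\,w\,R_f\,\nu_0(f)$ has been visited.

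They hold initially. Whenever they hold, (a), (b) and $\nu\subseteq K$ imply that neither of $\mu,\nu$ dominates the other.

**Claim.** *If $f\in F(\mu,\nu)$, then $c(f)$ is defined. If also $(c(f),\nu(f))\in K$, then $\mu(c(f))\,R_{c(f)}\,\nu(f)$, and so $c(f)\in F(\mu,\nu)$.*

By the Decomposition Lemma, $w=\nu(f)$ is a worker and $\mu(w)\in F(\mu,\nu)$. By (b), $\mu(w)$ is a candidate for $w$, so $c(f)$ is defined. If $c(f)=\mu(w)$, we are done. Otherwise $w$ prefers $c(f)$ to $\mu(w)$. A pair in $K$ does not block $\mu$, so $c(f)$ prefers its partner under $\mu$ to $w$. This proves the claim.

Step 1 preserves (c) by the claim. Step 2 preserves (b): if the deleted pair were in $\mu$, the settled firm $c(f)$ would be in $F(\mu,\nu)$. The other statements are unaffected by these two steps.

For Step 3, suppose $(f,w)\in G$ blocks $\nu'$. Firms have only improved, so $f$ was a candidate for $w$ under $\nu$. If $w$ was reassigned, she now has her favourite candidate and does not prefer $f$. If she was not, the pair blocked $\nu$. Both cases are impossible. Hence (a) holds for $\nu'$ and $\nu'\in U(K)$. In particular, any report of failure is correct.

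If $\nu'\subseteq K$, then (b) and (c) clearly persist. For (d), suppose $\nu'(f)\,R_f\,\mu(f)\,P_f\,\nu(f)$. Then $f\in\Gamma\cap F(\mu,\nu)$. Applying the claim successively around $\Gamma$ gives $\mu(f)\,R_f\,\nu'(f)$. So $\mu(f)=\nu'(f)$, and this pair is now visited.

If the run ends without failure, all firms are settled. By (c) and (d), every $(f,w)\in\mu$ with $wR_f\nu_0(f)$ has been visited. For any other pair of $\mu$, we have $f\in F(\nu_0,\mu)$, and the Decomposition Lemma gives $fP_w\nu_0(w)$. A second run from $\nu_0$, with the roles of firms and workers exchanged, either reports failure or visits all these pairs.

Every matching $\nu$ encountered belongs to $U(K)$, by (a). So if neither run reports failure, the visited pairs are exactly $T(K)$. □
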